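# Regularization of Linear Copositive Programming Problems by Solving Polynomially Many Regular Ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularization algorithms RLCoP-1, RLCoP-2, and RLCoP-3 of Kostyukova and Tchemisova solve special semi-infinite subproblems and can need exponentially many iterations. We remove both drawbacks. We work in exact real arithmetic, with an oracle that returns a primal-dual optimal pair for any copositive problem that satisfies the Slater condition and has a bounded feasible set. For arbitrary real data, our deterministic algorithm decides feasibility. For a feasible problem, it also finds a relative interior feasible point, the minimal face, and an equivalent copositive problem of polynomial order satisfying the Slater condition. The number of oracle calls and arithmetic operations is polynomial in the dimensions alone. With one further query, for the optimal value of a Slater problem whose feasible set may be unbounded, we also find the optimal value, decide its attainment, and separate weak from strong infeasibility.

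## 1. Introduction

A symmetric matrix is *copositive* if its quadratic form is non-negative on the non-negative orthant. In linear copositive programming (CoP), a linear function is minimized under the constraint that an affine matrix function is copositive. These problems and their duals give exact convex models of many NP-hard problems [1].

A CoP problem is called *regular* if it satisfies the Slater condition. The usual dual of a regular problem has no gap and attains its value whenever that value is finite. Both properties can fail without regularity, and an infeasible problem may then have no dual certificate of infeasibility. The purpose of *regularization* is to recognize infeasibility or to produce an equivalent regular problem.

The general method is the facial reduction of Borwein and Wolkowicz [2]; see also [3]. For semidefinite programming (SDP), Lourenço, Muramatsu, and Tsuchiya [4] showed that every problem can be solved completely with an oracle for primal-dual strictly feasible problems. Their scheme optimizes over faces, and it stays within SDP because a face of a semidefinite cone is again a semidefinite cone. Faces of the copositive cone do not have the corresponding property. The approach of [5] also optimizes over faces, and it requires relative interior solutions of its subproblems.

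Kostyukova and Tchemisova [6,7] developed regularization algorithms specific to CoP. They collect *immobile indices*, that is, indices of constraints active at every feasible point, and remove a neighborhood of their convex hull from the index set. The algorithms RLCoP-$k$, $k=1,2,3$, of [7] need no feasibility assumption. Two obstacles remain. The subproblems are semi-infinite programming (SIP) problems over new index sets, for which [7] calls for special solvers. In addition, the number of iterations can be exponential (see Section 4.4). The extended duals of [8,9] provide exact certificates, but they are in general not strictly feasible themselves.

This leaves the question of whether an irregular copositive problem can be regularized at polynomial cost by a solver for regular copositive problems. We prove that it can, in exact real arithmetic. For rational data, feasibility alone could be handled with a priori bounds depending on the bit length. We assume no such bounds, and our operation count does not depend on the values of the data.

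The proof has three ingredients.

1. The algorithm stores a subspace containing the homogenized feasible set. This subspace determines a possibly exponential family of immobile indices, and all of them are used at once. Every iteration except the last reduces the dimension of the subspace. The underlying exchange of quadratic constraints for linear ones at immobile indices is the idea of [7, Theorem 1] and [8, Lemma 1].
2. The resulting linear constraints are encoded exactly by copositive constraints of polynomial order, with strict inequalities preserved. The encoding combines the shifting argument of Motzkin and Straus [10] with a Newton–Schulz step [11], in the spirit of Fletcher's smooth exact penalty [12].
3. The encoding needs a bound on the circuit imbalance [13] of a real matrix. We compute it with polynomially many copositivity tests. Termination follows from algebraic dependence and repeated squaring, a use of fast-growing sequences related to the Witness Theorem in [14].

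Section 2 states the problem and the main theorem. Section 3 describes a copositive constraint on a subspace. Section 4 presents and justifies the algorithms and compares them with those of [7]. Section 5 gives conclusions, and two technical lemmas are proved in Appendix A.

## 2. Problem Statement, Basic Notation, and the Main Result

Let $\mathcal S^p$ be the space of real symmetric matrices of order $p$, with $A\bullet U=\operatorname{trace}(AU)$. Let $\mathcal{COP}^p$ be the copositive cone, and let $\mathcal{CP}^p$ be its dual, which consists of the sums of matrices $uu^\top$ with $u\ge0$. The order is omitted when it is clear.

We write $|\cdot|$ for the largest modulus of an entry of a vector or matrix, $e_k$ for the unit vectors, $\mathbf e$ for the all-ones vector, and $E=\mathbf e\mathbf e^\top$. Put
$$T=\{t\in\mathbb R^p_+:\mathbf e^\top t=1\},\qquad P_+(t)=\{k:t_k>0\}.$$

Consider the problem
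$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{j=1}^n x_jA_j\in\mathcal{COP}^p,\tag{1}$$
and its dual
$$\max\ -A_0\bullet U\quad\text{s.t.}\quad A_j\bullet U=c_j\ (j=1,\dots,n),\quad U\in\mathcal{CP}^p.\tag{2}$$

Let $X$ be the feasible set of (1). Problem (1) is *regular* if some $\mathcal A(x)$ is strictly copositive, that is, its quadratic form is positive on $T$. If $X\neq\emptyset$, the *minimal face* $\mathbf F_{min}$ is the smallest face of $\mathcal{COP}^p$ containing $\mathcal A(X)$. An infeasible problem is *weakly infeasible* if the distance between $\mathcal A(\mathbb R^n)$ and $\mathcal{COP}^p$ is zero, and *strongly infeasible* otherwise.

A block diagonal matrix is (strictly) copositive exactly when all its blocks are. Several copositive constraints and linear inequalities can therefore be written in the form (1). We also use the first-order optimality condition
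$$D\in\mathcal{COP}^p,\ t\ge0,\ t^\top Dt=0\quad\Longrightarrow\quad Dt\ge0,\quad (Dt)_k=0\ \ \forall k\in P_+(t).\tag{3}$$

**The oracle.** Its input is a regular problem (1), of any order, with a bounded feasible set. Its output is an optimal solution of (1) and an optimal solution of (2). These exist and have equal values by conic duality. No assumption is made about which optimal solutions are returned.

For such an input, (2) is strictly feasible as well. Indeed, boundedness means that $\sum_jx_jA_j\in\mathcal{COP}$ only for $x=0$. Hence $U\mapsto(A_j\bullet U)_j$ maps $\mathcal{CP}$, and therefore its interior, onto $\mathbb R^n$.

One call decides whether a matrix $D$ is copositive, because
$$\min_{t\in T}t^\top Dt=\max\{\mu: D-\mu E\in\mathcal{COP},\ \mu\ge-|D|-1\}.$$
We refer to such a call as a *copositivity test*.

An algorithm is called *polynomial* if it is deterministic and its number of real arithmetic operations, comparisons, and oracle calls is bounded by a polynomial in the dimensions of its input. Writing down the oracle's inputs is included in this count.

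**Theorem 1.** *There is a polynomial algorithm, using the above oracle, that performs the following tasks for problem (1) with arbitrary real data.*

*(i) It decides whether $X=\emptyset$.*

*(ii) If $X\ne\emptyset$, it finds a point $\bar x\in\operatorname{ri}X$ and an equivalent regular CoP problem with at most $n+1$ variables and order $O(n^2p^4)$. The equivalence is an explicit affine map of the new feasible set onto $X$ that preserves the objective up to an additive constant.*

*(iii) If $X\neq\emptyset$, it finds a basis of the subspace $L=\operatorname{span}\mathbf F_{min}$, so that $\mathbf F_{min}=\mathcal{COP}^p\cap L$.*

*(iv) It decides whether the optimal set is non-empty and bounded. If so, it finds the optimal value and a relative interior point of this set.*

*Apart from copositivity tests, (i) and (ii) take at most $n+1$ oracle calls.*

**Corollary 1.** *Suppose that, in addition, one may ask once for the optimal value of a regular CoP problem whose feasible set need not be bounded. Then a polynomial algorithm separates weak from strong infeasibility and finds the optimal value of any feasible problem (1). If this value is finite, the algorithm decides whether it is attained. It returns an optimal solution if one exists, and otherwise a feasible $\epsilon$-optimal solution for any given $\epsilon>0$.*

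The proofs are given in Section 4.3. We first show that complementarity conditions can be absorbed into a copositive constraint. A *complementarity cone* is a set
$$\Lambda=\{w\in\mathbb R^m: w_i\ge0\ (i\in I),\quad w_iw_j=0\ (\{i,j\}\in\mathcal E)\},$$
where $I$ is a set of indices and $\mathcal E$ is a set of pairs of distinct indices.

**Lemma 1.** *Given $\Lambda$, there is an explicit linear map $q\mapsto[q]$ from quadratic forms on $\mathbb R^m$ to symmetric matrices of order at most $2m$ with the following properties.*

*(i) The matrix $[q]$ is copositive if and only if $q\ge0$ on $\Lambda$. It is strictly copositive if and only if $q>0$ on $\Lambda\setminus\{0\}$.*

*(ii) If $[q]$ is not copositive, then $2m$ copositivity tests suffice to find the support of a vector $w\in\Lambda$ with $q(w)<0$.*

**Proof.** Substitute $w_i=u_i^+$ for $i\in I$ and $w_i=u_i^+-u_i^-$ otherwise, and let $M$ be the matrix of the resulting form. Say that two new variables *conflict* if they come from the same $w_i$ or from a pair in $\mathcal E$. Obtain $[q]$ by replacing $M_{ab}$ with $(M_{aa}+M_{bb})/2$ for every conflicting pair $a,b$.

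For such a pair, the form of $[q]$ is affine in the direction $e_a-e_b$. Any point of the simplex can thus be moved, without increasing the value or enlarging the support, to a point whose support has no conflict. These points correspond exactly to the vectors $w\in\Lambda$ with $\|w\|_1=1$, and the value there is $q(w)$. This proves (i).

For (ii), inspect the indices in turn, and delete an index whenever the remaining principal submatrix is still not copositive. The final index set is minimal with this property. It carries a conflict-free vector with a negative value, and by minimality it is the support of that vector. $\square$

## 3. Properties of Bases and of the Immobile Indices of a Subspace

Let $G$ be a real $p\times N$ matrix with $|G|\le1$ whose columns include $e_1,\dots,e_p$. A *basis* is a set $B$ of indices of $p$ linearly independent columns. Let $H_B$ be the unique $N\times p$ matrix with $GH_B=I_p$ and zero rows outside $B$. The *tableau* of $B$ is $\Gamma_B=H_BG$. Note that $H_B$ is a submatrix of $\Gamma_B$.

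A number $\delta\in(0,1)$ is a *threshold* for $G$ if
$$\delta<|\gamma|\le1/\delta\quad\text{for every non-zero entry $\gamma$ of every tableau.}\tag{4}$$

Fix the following parameters: a row index $i$, a complementarity cone $\Lambda\subset\mathbb R^N$, a vector $a$ with $\|a\|_1\le1$, and numbers $\alpha\in\mathbb R$, $R\ge1$, $\eta\in(0,1]$. Write $g_B=\Gamma_B^\top e_i$, and define two families of bases:
$$\begin{aligned}
\mathfrak B&=\{B: |H_B|\le R,\ \ g_B\in\Lambda,\ \ a^\top g_B+\alpha\ge0\},\\
\mathfrak B_\eta&=\{B: |g_B-v|\le\eta\text{ for some }v\in\Lambda,\ \ a^\top g_B+\alpha\ge-\eta\}.
\end{aligned}$$

**Lemma 2.** *With polynomially many arithmetic operations, one can construct an affine matrix function $\mathcal Q(b)$, $b\in\mathbb R^N$, of order $O(Np^2)$, such that the following holds whenever $\|b\|_1\le1$.*

*(i) If $\mathcal Q(b)$ is copositive, then $b^\top g_B\ge0$ for all $B\in\mathfrak B$.*

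*(ii) If $b^\top g_B\ge0$ for all $B\in\mathfrak B_\eta$, then $\mathcal Q(b)$ is copositive. If all these inequalities are strict, then it is strictly copositive.*

*(iii) If $\mathcal Q(b)$ is not copositive, then $O(Np^2)$ copositivity tests yield a basis $B\in\mathfrak B_\eta$ with $b^\top g_B<0$.*

The proof is in Appendix A.1. The lemma does not require a threshold, and in Section 4.1 we use it to compute one.

Now let $d\ge1$, let $D_1,\dots,D_d\in\mathcal S^p$ satisfy $|D_j|\le1$, and put
$$\mathcal D(\xi)=\sum_{j=1}^d\xi_jD_j,\qquad \Xi=\{\xi\in\mathbb R^d:\mathcal D(\xi)\in\mathcal{COP}^p\}.$$
Take
$$G=(\mathbf e\mid I_p\mid D_1\mid\dots\mid D_d),\qquad N=1+p+dp.\tag{5}$$
Label the columns $\mathbf e$, $e_k$, and $D_je_k$ by $0$, $k$, and $(j,k)$. Let $\delta$ be a threshold for $G$.

For a basis $B$ containing $0$, let $\tau_B$ be the unique vector with $\mathbf e^\top\tau_B=1$ that is orthogonal to the other columns of $B$. Row $0$ of $\Gamma_B$ is $\tau_B^\top G$. Therefore, all the numbers $(\tau_B)_k$ and $(D_j\tau_B)_k$ are tableau entries. Define
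$$W=\{\tau_B:\ \tau_B\ge0,\quad (\tau_B)_k(D_j\tau_B)_k=0\ \ \forall j,k\}.$$
Each $\tau\in W$ satisfies $\tau^\top\mathcal D(\xi)\tau=0$ for all $\xi$, so it is an immobile index. The set $W$ may be exponentially large and will never be listed.

For every triple $\nu=(j,k,\sigma)$ with $\sigma=\pm1$, put
$$W_\nu=\{\tau\in W:\sigma(D_j\tau)_k>0\},\qquad
\Omega_\nu=\{t\in T:t_k\ge\delta/p,\ \ \sigma(D_jt)_k\ge\delta/p\}.$$

**Proposition 1.** *A vector $\xi$ belongs to $\Xi$ if and only if, for every $\nu=(j,k,\sigma)$,*
$$t^\top\mathcal D(\xi)t\ge0\quad\forall t\in\Omega_\nu,\qquad (\mathcal D(\xi)\tau)_k\ge0\quad\forall\tau\in W_\nu.\tag{6}$$

**Proof.** Necessity follows from (3). Suppose that (6) holds, and put $D=\mathcal D(\xi)$. Then $D\tau\ge0$ for every $\tau\in W$. Indeed, for each $k$, either all the numbers $(D_j\tau)_k$ vanish or $\tau$ lies in some $W_{(j,k,\sigma)}$.

Assume that the minimum $\lambda$ of $t^\top Dt$ over $T$ is negative, and let $t$ be a minimizer. Then $(Dt)_k=\lambda$ for $k\in P_+(t)$, and $t$ lies in no $\Omega_\nu$.

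Choose signs $\sigma_{jk}$ with $\sigma_{jk}(D_jt)_k\ge0$. The point $t$ belongs to the polytope
$$\{t'\in T:\sigma_{jk}(D_jt')_k\ge0\ \ \forall j,k\},$$
whose vertices all have the form $\tau_B$. Write $t$ as a convex combination of at most $p$ vertices, and let $\tau$ be a vertex with weight at least $1/p$. The sign conditions give
$$0\le\tau_k\le p\,t_k,\qquad |(D_j\tau)_k|\le p\,|(D_jt)_k|\qquad\forall j,k.$$
Since $t$ lies in no $\Omega_\nu$, for each pair $j,k$ one of the numbers $\tau_k$ and $|(D_j\tau)_k|$ is less than $\delta$. By (4), that number is zero. Thus $\tau\in W$ and $P_+(\tau)\subset P_+(t)$. It follows that $0\le t^\top D\tau=\lambda<0$, a contradiction. $\square$

We next write (6) as copositive constraints. The set $\{t\in T:t_k\ge\delta/p\}$ is a simplex, and $\Omega_\nu$ is its intersection with one half-space. Hence $\Omega_\nu$ is the convex hull of at most $p^2$ explicit points: the retained vertices and the crossing points on the edges. Let $V_\nu$ have these points as columns, and set
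$$M_\nu(\xi)=V_\nu^\top\mathcal D(\xi)V_\nu.$$
This block is omitted if $\Omega_\nu=\emptyset$.

For $\nu=(j,k,\sigma)$, apply Lemma 2 with
$$\begin{gathered}
i=0,\qquad \Lambda=\{g: g_{k'}\ge0,\ \ g_{k'}g_{(j',k')}=0\ \ \forall j',k'\},\\
a=\sigma e_{(j,k)},\qquad\alpha=-\delta,\qquad R=1/\delta,\qquad\eta=\delta/2,
\end{gathered}$$
and set $Q_\nu(\xi)=\mathcal Q\big(\sum_{j'}\xi_{j'}e_{(j',k)}\big)$.

Let $\mathcal R(\xi)$ be the block diagonal matrix formed by all $M_\nu(\xi)$ and $Q_\nu(\xi)$. It is affine in $\xi$ and has order $O(d^2p^4)$.

**Proposition 2.** *Let $|\xi|\le1/d$. Then $\xi\in\Xi$ if and only if $\mathcal R(\xi)$ is copositive. Moreover, $Q_\nu(\sigma e_j/d)$ is strictly copositive for every $\nu=(j,k,\sigma)$.*

**Proof.** The matrix $M_\nu(\xi)$ is copositive exactly when the first condition in (6) holds.

Let $B\in\mathfrak B_\eta$, and take $v\in\Lambda$ with $|g_B-v|\le\delta/2$. By (4), every non-zero coordinate of $g_B$ has the same sign as the corresponding coordinate of $v$. Thus $g_B\in\Lambda$. Also, $\sigma(g_B)_{(j,k)}\ge\delta/2>0$, so $0\in B$ and $\tau_B\in W_\nu$. Conversely, if $0\in B$ and $\tau_B\in W_\nu$, then (4) gives $B\in\mathfrak B$. Therefore
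$$\mathfrak B=\mathfrak B_\eta=\{B:0\in B,\ \tau_B\in W_\nu\}.$$

The vector $b=\sum_{j'}\xi_{j'}e_{(j',k)}$ satisfies $\|b\|_1\le1$ and $b^\top g_B=(\mathcal D(\xi)\tau_B)_k$ for these bases. By Lemma 2, $Q_\nu(\xi)$ is copositive exactly when the second condition in (6) holds. Proposition 1 now gives the first assertion.

For $\xi=\sigma e_j/d$, we have $(\mathcal D(\xi)\tau)_k>0$ for all $\tau\in W_\nu$. The second assertion follows from Lemma 2(ii). $\square$

## 4. A Regularization Algorithm Based on Subspaces

### 4.1. Computation of a Threshold

Let $G$ be any matrix as at the beginning of Section 3. Put
$$\kappa=pN,\qquad J=2\big((\kappa+1)p\big)^\kappa,$$
and let $K$ be the least power of two with $K\ge(\kappa+1)(p^2+3)J$. A $K$-th power is computed by $\log_2K=O(\kappa\log(2\kappa p))$ squarings.

Non-zero tableau entries can be arbitrarily small. The next lemma, proved in Appendix A.2, shows that they occupy only a few widely separated scales.

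**Lemma 3.** *Let $v_0=1/2$, and let $v_1,\dots,v_m$ be moduli of non-zero entries of tableaux of $G$ such that $v_h\le v_{h-1}^K$ for $h=1,\dots,m$. Then $m\le\kappa$.*

**Procedure THRESHOLD.** Set $v_0=1/2$.

*Iteration # $m$, $m\ge1$.* Set $\delta=v_{m-1}^K/2$. For all column indices $i,l$ and both signs $\sigma$, apply Lemma 2 to row $i$ with
$$\Lambda=\mathbb R^N,\qquad a=b=-\sigma e_l,\qquad\alpha=\eta=\delta,\qquad R=4\delta^{-3},$$
and test $\mathcal Q(b)$ for copositivity.

If all these matrices are copositive, STOP and return $\delta$. Otherwise, Lemma 2(iii) gives a basis $B$ with $0<\sigma(\Gamma_B)_{il}\le2\delta$. Compute this number, denote it by $v_m$, and start the next iteration.

**Proposition 3.** *THRESHOLD is polynomial, calls the oracle only for copositivity tests, and returns a threshold for $G$.*

**Proof.** By Lemma 3, there are at most $\kappa+1$ iterations. At termination, Lemma 2(i) shows that
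$$|\Gamma_B|\le4\delta^{-3}\quad\Longrightarrow\quad\text{no entry of $\Gamma_B$ has modulus in }(0,\delta].\tag{7}$$
It remains to prove that $|\Gamma_B|\le1/\delta$ for every basis. This holds for the basis formed by $e_1,\dots,e_p$. Since any two bases are connected by single exchanges, it suffices to show that one exchange preserves the bound.

Replacing $i\in B$ by $l\notin B$ is a pivot on $\gamma=(\Gamma_B)_{il}\ne0$. The new row $l$ is the old row $i$ divided by $\gamma$; in particular, it contains the entry $1/\gamma$. From every other row $h$ one subtracts $(\Gamma_B)_{hl}/\gamma$ times the old row $i$.

Suppose that $|\Gamma_B|\le1/\delta$. Then $|\gamma|>\delta$ by (7), and the new tableau $\Gamma'$ satisfies
$$\beta:=|\Gamma'|\le\delta^{-1}+\delta^{-3}\le2\delta^{-3}.$$
If $\beta>1/\delta$, an entry of modulus $\beta$ lies in a non-basic column. Pivoting on it gives a tableau whose entries have modulus at most $2\beta\le4\delta^{-3}$. One of them has modulus $1/\beta<\delta$, contrary to (7). Hence $\beta\le1/\delta$. $\square$

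### 4.2. Regularization Algorithm REG-S

The input is a linear map $\mathcal L:\mathbb R^r\to\mathcal S^p$. Let
$$\mathcal Z=\{z\in\mathbb R^r:\mathcal L(z)\in\mathcal{COP}^p\},\qquad L_0=\mathbb R^r.$$

*Iteration # $m$, $m\ge0$.* A subspace $L_m\supset\mathcal Z$ of dimension $d=r-m$ is known. If $d=0$, STOP: $\mathcal Z=\{0\}$.

Otherwise, choose a basis $z_1,\dots,z_d$ of $L_m$, scaled so that the matrices $D_j=\mathcal L(z_j)$ satisfy $|D_j|\le1$. Put $z(\xi)=\sum_j\xi_jz_j$, so that $\mathcal Z=z(\Xi)$. Run THRESHOLD on the matrix (5), construct the blocks of $\mathcal R$, and submit the following problem to the oracle:
$$CoP_m:\qquad
\begin{aligned}
&\max_{\xi,\mu}\ \mu\\
&\text{s.t. } M_\nu(\xi)-\mu E\in\mathcal{COP},\quad Q_\nu(\xi)-\mu E\in\mathcal{COP}\quad\forall\nu,\\
&\phantom{\text{s.t. }}|\xi|\le1/d,\quad\mu\ge-1.
\end{aligned}$$
Its feasible set is bounded. Since $0\in\Xi$, the matrix $\mathcal R(0)$ is copositive, and $(\xi,\mu)=(0,-1/2)$ is a Slater point. Thus the call is admissible. The returned solution $(\xi^*,\mu^*)$ has $\mu^*\ge0$.

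If $\mu^*>0$, go to the *Final step*.

If $\mu^*=0$, let $U_\nu$ and $U'_\nu$ be the diagonal blocks of the dual solution corresponding to $M_\nu$ and $Q_\nu$. Choose a non-zero one, with $\nu=(j,k,\sigma)$, and define
$$f(\xi)=\begin{cases}
e_k^\top\mathcal D(\xi)V_\nu U_\nu\mathbf e,&\text{if the chosen block is }U_\nu,\\
U'_\nu\bullet Q_\nu(\xi),&\text{if the chosen block is }U'_\nu.
\end{cases}\tag{8}$$
Start the next iteration with $L_{m+1}=\{z(\xi):f(\xi)=0\}$.

*Final step.* Return the maps $z(\cdot)$ and $\mathcal R(\cdot)$ and the point $\xi^\circ=\xi^*/2$.

The next proposition justifies the reduction step.

**Proposition 4.** *If $\mu^*=0$, then some block $U_\nu$ or $U'_\nu$ is non-zero. For any such block, (8) is a non-zero linear function vanishing on $\Xi$.*

**Proof.** The point $(0,0)$ is optimal, and the scalar constraints are inactive there. Their multipliers therefore vanish. Dual feasibility and equality of the optimal values give the identity
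$$\sum_\nu\Big[U_\nu\bullet(M_\nu(\xi)-\mu E)+U'_\nu\bullet(Q_\nu(\xi)-\mu E)\Big]=-\mu\qquad\forall\,\xi,\mu.$$
Thus not all blocks are zero. All the blocks are completely positive. Setting $\mu=0$ and using Proposition 2, we obtain
$$U_\nu\bullet M_\nu(\xi)=U'_\nu\bullet Q_\nu(\xi)=0\qquad\forall\nu,\ \ \forall\xi\in\Xi\text{ with }|\xi|\le1/d.\tag{9}$$

Suppose that $U_\nu=\sum_hu_hu_h^\top\ne0$, with non-zero vectors $u_h\ge0$. Each $t_h=V_\nu u_h$ is a positive multiple of a point of $\Omega_\nu$. Since $\Xi$ is a cone, (9) implies $t_h^\top\mathcal D(\xi)t_h=0$ for all $\xi\in\Xi$. The $k$-th coordinate of $t_h$ is positive, so (3) gives $(\mathcal D(\xi)t_h)_k=0$. Consequently,
$$f(\xi)=\sum_h(\mathbf e^\top u_h)\,(\mathcal D(\xi)t_h)_k$$
vanishes on $\Xi$. The definition of $\Omega_\nu$ gives $\sigma f(e_j)>0$.

Suppose now that $U'_\nu\ne0$. The function $f$ is affine, and (9) gives $f(0)=0$. Hence it is linear, and it vanishes on $\Xi$ by (9). Since $Q_\nu(\sigma e_j/d)$ is strictly copositive, $f(\sigma e_j/d)>0$. $\square$

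The factorization of $U_\nu$ appears only in this proof; the algorithm does not compute it.

**Theorem 2.** *REG-S is polynomial and solves at most $r$ problems $CoP_m$. It either establishes that $\mathcal Z=\{0\}$ or reaches the Final step. In the latter case, $z(\mathbb R^d)=\operatorname{span}\mathcal Z$, $z(\xi^\circ)\in\operatorname{ri}\mathcal Z$, $|\xi^\circ|<1/d$, and $\mathcal R(\xi^\circ)$ is strictly copositive.*

**Proof.** By Proposition 4, each reduction keeps $\mathcal Z\subset L_m$ and lowers the dimension by one. Together with Proposition 3, this gives the operation count.

At the Final step, $\mathcal R(\xi^*)$ is strictly copositive and $\mathcal R(0)$ is copositive. Their mean $\mathcal R(\xi^\circ)$ is therefore strictly copositive, and $|\xi^\circ|\le1/(2d)$. By Proposition 2, a neighborhood of $\xi^\circ$ lies in $\Xi$. The remaining assertions follow. $\square$

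### 4.3. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** (i) Apply REG-S with $r=n+1$ to
$$\mathcal L(y,y_0)=\operatorname{diag}\Big(y_0A_0+\sum_jy_jA_j,\ y_0\Big)\in\mathcal S^{p+1}.$$
Then $\mathcal Z$ is the homogenized feasible set used in [7], and $X\times\{1\}=\mathcal Z\cap\{y_0=1\}$.

If $\mathcal Z=\{0\}$, then $X=\emptyset$. Otherwise, write $z(\xi)=(y(\xi),y_0(\xi))$. The coordinate $y_0$ is non-negative on $\mathcal Z$, so it vanishes at a relative interior point only if it vanishes on all of $\mathcal Z$. Hence $X\ne\emptyset$ exactly when $y_0(\xi^\circ)>0$.

(ii) In this case, $\bar x=y(\xi^\circ)/y_0(\xi^\circ)$ belongs to $\operatorname{ri}X$. Let $\xi$ range over the hyperplane $y_0(\xi)=1$, and consider
$$RP:\qquad\min_{\xi,s}\ c^\top y(\xi)\quad\text{s.t.}\quad s\,\mathcal R(\xi/s)\in\mathcal{COP},\quad s\pm d\,\xi_j\ge0\ \ (j=1,\dots,d).$$
The expression $s\,\mathcal R(\xi/s)$ is linear in $(\xi,s)$, and the scalar constraints force $s>0$. Eliminating one coordinate of $\xi$ gives a CoP problem with $d\le n+1$ variables and order $O(n^2p^4)$.

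By Proposition 2, $(\xi,s)$ is feasible exactly when $\xi\in\Xi$ and $s\ge d|\xi|$. Thus $(\xi,s)\mapsto y(\xi)$ maps the feasible set onto $X$. By Theorem 2, $(\xi^\circ,1)/y_0(\xi^\circ)$ is a Slater point.

(iii) Since $\bar x\in\operatorname{ri}X$, the minimal face is the face generated by $\mathcal A(\bar x)$. It is therefore the projection onto the $D$-component of the cone
$$\{(D,\lambda):D\in\mathcal{COP}^p,\ \ \lambda\mathcal A(\bar x)-D\in\mathcal{COP}^p,\ \ \lambda\ge0\}.$$
REG-S finds the span of this cone, and its projection is $\operatorname{span}\mathbf F_{min}$.

(iv) By (i), we may assume that $X\neq\emptyset$. Suppose first that a bound on $|x|$ over $X$ is known. Since $z(\cdot)$ is injective, linear algebra gives a bound on $|\xi|$ for the feasible points of $RP$. Choose $s_0$ larger than $d$ times this bound and larger than $1/y_0(\xi^\circ)$. With the additional constraint $s\le s_0$, problem $RP$ is regular, has a bounded feasible set, and still maps onto $X$. One oracle call solves it.

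In general, let $X'=\{x\in X:c^\top x\le c^\top\bar x\}$. All non-empty level sets of (1) have the same recession cone. Thus $X'$ is bounded exactly when the optimal set is non-empty and bounded. For each $i=1,\dots,n$ and $\sigma=\pm1$, consider
$$\min\{y_0:(y,y_0)\in\mathcal Z,\ \ c^\top y\le y_0\,c^\top\bar x,\ \ \sigma y_i=1,\ \ |y|\le1,\ \ y_0\le1\}.$$
These problems have known bounds, so each can be solved or recognized as infeasible. Let $\omega$ be the minimum of $1$ and the optimal values of the feasible ones.

We have $\omega=0$ exactly when $X'$ has a non-zero recession direction. If $\omega>0$, then $|x|\le1/\omega$ on $X'$, because for $x\in X'$ with $|x|>1$ the point $(x,1)/|x|$ is feasible in one of the problems above. We can then minimize $c^\top x$ over $X'$ as in the first case and obtain the optimal value $v$. Finally, part (ii), applied with the extra constraint $c^\top x\le v$, gives a relative interior optimal point. $\square$

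**Proof of Corollary 1.** If $X=\emptyset$, ask for the value of the regular problem
$$\inf\{\mu:\mathcal A(x)+\mu E\in\mathcal{COP}^p\}.$$
Since $E$ is an interior point of $\mathcal{COP}^p$, this value is zero exactly when (1) is weakly infeasible.

If $X\ne\emptyset$, ask for the value $v$ of $RP$, which equals the value of (1). If $v$ is finite, apply Theorem 1(i),(ii) with the extra constraint $c^\top x\le v$. If that system is infeasible, apply them with $c^\top x\le v+\epsilon$. $\square$

### 4.4. Comparison with the Algorithms RLCoP-$k$

Let $p=2\ell$, $n=1$, and $\mathcal A(x)=xA_1$, where
$$t^\top A_1t=\sum_{i=1}^{\ell}\Big[\big(t_{2i-1}+t_{2i}-\mathbf e^\top t/\ell\big)^2+t_{2i-1}t_{2i}\Big].$$
Here $X=\mathbb R_+$. The normalized immobile indices are the $2^\ell$ vectors that have one coordinate $1/\ell$ and one coordinate $0$ in each pair.

An iteration of RLCoP-$k$ adds at most $n+2=3$ immobile indices to its current list $W_m$. Its SIP subproblem retains all indices whose $\ell_1$-distance from $\operatorname{conv}W_m$ is at least the smallest positive coordinate in the list, which is $1/\ell$.

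If an immobile index $\tau$ is missing from $W_m$, every point of $\operatorname{conv}W_m$ has mass at least $1/\ell$ outside $P_+(\tau)$. Hence $\tau$ is retained, and the subproblem cannot have a positive value. Each RLCoP-$k$ therefore needs at least $2^{p/2}/3$ iterations on this example. REG-S solves at most two problems $CoP_m$ and performs polynomially many copositivity tests.

## 5. Conclusions

In exact real arithmetic, regularizing an arbitrary linear copositive problem reduces in polynomial time to solving regular copositive problems with bounded feasible sets. The same holds for deciding feasibility and finding the minimal face. The reduction needs no solver for SIP problems or for faces of the copositive cone, no completely positive factorization, and no relative interior solutions from the oracle.

The result concerns the number of exact operations and calls. The oracle itself solves NP-hard problems, the auxiliary matrices have order larger than $p$, and THRESHOLD creates very small numbers. We make no claim about bit complexity or numerical stability. We have also not determined whether the extra query in Corollary 1 can always be avoided. By Theorem 1(iv), it is unnecessary when the optimal set is non-empty and bounded.

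## Appendix A

### Appendix A.1. Proof of Lemma 2

Put
$$\theta=5Rp^2/\eta,\qquad\rho=5pR\theta^2.$$
Consider vectors $w$ with the components
$$s\ge0,\qquad Y_1,\dots,Y_p\in\mathbb R^{N\times p},\qquad v\in\Lambda,\qquad v'\ge0,\qquad S^+,S^-\in\mathbb R_+^{N\times p}.$$
Require the product of an entry in row $l$ of $Y_h$ and an entry in row $l'$ of $Y_{h'}$ to vanish whenever exactly one of the equalities $h=h'$, $l=l'$ holds. These conditions define a complementarity cone $\widehat\Lambda$ in dimension $O(Np^2)$.

On $\widehat\Lambda$, the matrix $H=\sum_hY_h$ ranges over all matrices with at most $p$ non-zero rows. No cancellation occurs in this sum. Thus the non-zero rows of $H$ can be read from the support of $w$, and $H=0$ only if all $Y_h=0$.

Let $g=(HG)^\top e_i$, and let $\varepsilon=\varepsilon(w)$ be the Euclidean norm of the vector of all the following linear residuals:
$$\Delta:=GH-sI_p,\qquad g-v,\qquad a^\top g+\alpha s-v',\qquad Rs\mp H_{lk}-S^\pm_{lk}\quad\forall l,k.$$
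Define
$$q_b(w)=e_i^\top H(sI_p-\Delta)Gb+\rho\,\varepsilon(w)^2.\tag{A1}$$
This is a quadratic form in $w$ and is affine in $b$. Let $\mathcal Q(b)=[q_b]$ be the matrix given by Lemma 1 for the cone $\widehat\Lambda$.

If $B\in\mathfrak B$, take $s=1$ and $H=H_B$, and choose the remaining variables so that $\varepsilon=0$. Then $q_b(w)=b^\top g_B$, which proves (i).

For the other assertions, take any $w\in\widehat\Lambda\setminus\{0\}$. We have
$$|H|\le Rs+\varepsilon,\qquad|\Delta|\le\varepsilon,\qquad|Gb|\le1.$$

*Case 1: $s\le\theta\varepsilon$.* Here $\varepsilon>0$, since otherwise $s=0$, $H=0$, and then $w=0$. The modulus of the first term in (A1) is at most
$$p(Rs+\varepsilon)(s+p\varepsilon)\le p(R\theta+1)(\theta+p)\,\varepsilon^2\le4pR\theta^2\varepsilon^2.$$
Therefore $q_b(w)>0$.

*Case 2: $s>\theta\varepsilon$.* Scale $w$ so that $s=1$. Then $\varepsilon<1/\theta\le1/(2p)$, and $GH=I_p+\Delta$ is non-singular. The non-zero rows of $H$ therefore form a basis $B$, and
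$$H=H_B(I_p+\Delta).$$
It follows that $|H_B|\le|H|+p\varepsilon|H_B|\le2R+|H_B|/2$, so $|H_B|\le4R$. Consequently,
$$|g-g_B|\le|H_B\Delta G|\le4Rp^2\varepsilon.$$
Combining this with the residual bounds gives
$$|g_B-v|\le5Rp^2\varepsilon<\eta,\qquad a^\top g_B+\alpha\ge-5Rp^2\varepsilon>-\eta.$$
Thus $B\in\mathfrak B_\eta$.

The error of first order cancels in (A1), because $H(I_p-\Delta)=H_B(I_p-\Delta^2)$. Hence
$$q_b(w)=b^\top g_B-e_i^\top H_B\Delta^2Gb+\rho\varepsilon^2\ge b^\top g_B+(\rho-4Rp^3)\varepsilon^2\ge b^\top g_B.\tag{A2}$$

The two cases and Lemma 1(i) prove (ii). If $q_b(w)<0$, then Case 2 applies, and (A2) gives $b^\top g_B<0$. The basis $B$ is determined by the support of $w$, so Lemma 1(ii) proves (iii). $\square$

### Appendix A.2. Proof of Lemma 3

We use the following case of Siegel's lemma [15, Lemma 2.9.1]. A system of at most $u/2$ homogeneous linear equations in $u$ unknowns, with integer coefficients of modulus at most $C\ge1$, has a non-zero integer solution whose entries have modulus at most $uC$.

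Suppose that numbers $v_1,\dots,v_{\kappa+1}$ with the stated properties exist. By Cramer's rule, $v_h=\varphi_h(G)/\psi_h(G)$, where $\varphi_h$ and $\psi_h$ are, up to sign, minors of order $p$, and $\psi_h(G)\ne0$. Regard these minors as polynomials in $\kappa=pN$ independent matrix entries. Each has degree $p$ and integer coefficients whose moduli sum to $p!$.

For $\alpha\in\{0,\dots,J-1\}^{\kappa+1}$, put
$$F_\alpha=\prod_{h=1}^{\kappa+1}\varphi_h^{\alpha_h}\psi_h^{J-1-\alpha_h}.$$
There are $J^{\kappa+1}$ such polynomials. Their degrees are less than $(\kappa+1)pJ$, so together they involve at most
$$\big((\kappa+1)pJ\big)^\kappa=J^{\kappa+1}/2$$
monomials. Their coefficients have modulus at most $(p!)^{(\kappa+1)J}$.

Siegel's lemma gives integers $c_\alpha$, not all zero, such that $\sum_\alpha c_\alpha F_\alpha=0$ and
$$\sum_\alpha|c_\alpha|\le J^{2(\kappa+1)}(p!)^{(\kappa+1)J}\le2^{(\kappa+1)(p^2+2)J}.\tag{A3}$$
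Evaluating at $G$ and dividing by $\prod_h\psi_h(G)^{J-1}$, we obtain
$$\sum_\alpha c_\alpha v^\alpha=0,\qquad v^\alpha:=\prod_{h=1}^{\kappa+1}v_h^{\alpha_h}.\tag{A4}$$

Among the exponents with $c_\alpha\ne0$, choose the one for which $(\alpha_{\kappa+1},\dots,\alpha_1)$ is lexicographically smallest. Let $\beta$ be any other exponent with $c_\beta\neq0$, and let $h$ be the largest index with $\beta_h\ne\alpha_h$. Then $\beta_h>\alpha_h$. Since the sequence $v_0,v_1,\dots$ decreases from $1/2$,
$$v^{\beta-\alpha}\le v_h\prod_{1\le l<h}v_l^{-J}\le v_{h-1}^{K-\kappa J}\le2^{\kappa J-K}.$$
Dividing (A4) by $v^\alpha$ and using (A3) yields
$$1\le|c_\alpha|\le2^{(\kappa+1)(p^2+2)J+\kappa J-K}<1.$$
This contradiction proves the lemma. $\square$
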